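\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{The Time-Averaged Training Loss of SGD Need Not Converge:\\
Two-Layer ReLU Networks Can Learn and Forget Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Since neural network weights need not settle at a point, Zhang, Li, Sra and Jadbabaie proposed to describe training through time averages and invariant measures. They left open whether these averages have limits. We show that for SGD the limit can fail to exist, robustly and at arbitrarily small step sizes. We consider bias-free two-layer ReLU networks trained on the logistic loss with weight decay, with minibatches sampled with replacement. For every $\varepsilon>0$ we construct an open set of linearly separable training sets in $\R^{12}$ with the following property. For every sufficiently small constant step size and every batch size, the weights stay bounded, yet the running average of the training loss falls below $\varepsilon$ and rises above $\log 2-\varepsilon$ infinitely often. At width $M$ and under standard Gaussian initialization, this happens with probability at least $1-3e^{-cM}$, where $c=c(\varepsilon)>0$. Here $\log 2$ is the loss of the zero network, so the network learns and then forgets almost all of its training set, over and over. The cause is a cycle of dying and reviving neurons that is driven by minibatch noise.
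\end{abstract}

\section{Introduction}

Classical optimization theory says that training has converged when the weights approach a stationary point. Zhang, Li, Sra and Jadbabaie~\cite{ZLSJ} observed that large networks often do no such thing, although their loss curves flatten. They proposed to study the empirical measure $\mu_n=\frac1n\sum_{k<n}\delta_{\theta_k}$ of the iterates of stochastic gradient descent (SGD). Under compactness assumptions they showed that the average change of the loss tends to zero, and that a subsequence of $\mu_n$ approaches an invariant measure.

To speak of \emph{the} loss at which training stabilizes, one needs the whole sequence of averages to converge. This is false for general dynamical systems, and Section~5.3 of~\cite{ZLSJ} asks whether gradient updates and network architectures change the picture. Later work assumes that the limit exists and builds a theory of generalization on it~\cite[Assumption~1]{CLGJ}. The assumption is plausible. With a small step size and a large batch, SGD tracks a gradient flow, along which the objective decreases, and one expects the remaining noise to help mixing. We therefore ask: \emph{if SGD is run on a standard network with a small constant step size and its weights stay bounded, must the time average of the training loss converge?}

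The answer is no. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item For bias-free two-layer ReLU networks with logistic loss and weight decay, we construct an open set of training sets on which the time-averaged loss of SGD oscillates forever between almost $0$ and almost $\log2$ (Theorem~\ref{thm:main}).
\item The same training sets work for every small step size, every batch size and every width $M\ge3$. The initialization only needs one neuron in each of three cones, and standard random initialization provides this with probability $1-e^{-\Omega(M)}$. The result also covers one-pass SGD on distributions with a smooth density.
\item We identify the mechanism. One group of neurons can change the exponential rate at which noise dislodges another group. This influence goes in one direction, so it can be arranged in a cycle even though the mean update is a gradient.
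\end{itemize}

The training sets are designed for this purpose, their labels are very unbalanced, and the time scales in our proof are exponentially long. We make no claim that the effect is visible in ordinary training runs. The result shows that a convergence theorem for time averages cannot follow from boundedness, generic data, small steps, large batches, large width and random initialization, even taken together.

\subsection{Related work}

Constant-step SGD is known to be ergodic for strongly convex objectives~\cite{DDB}, and for dissipative nonconvex objectives with nondegenerate noise~\cite{YBVE}. Azizian et al.~\cite{AIMM} describe its long-run distribution through large deviations, again under assumptions on the noise. For noise from a finite sum, Shirokoff and Zaleski~\cite{SZ} prove convergence to a mixture of invariant measures for a class of separable objectives. Noise in neural networks is degenerate, and it can attract SGD to saddles or to smaller subnetworks~\cite{ZLSU,CKYG}. The loss of ergodicity described in~\cite{ZLU} means that some regions are not accessed. The circulation in~\cite{CS} and the periodic destabilization in~\cite{LKCMV} are also compatible with convergent averages. We know of no earlier example of bounded SGD on a neural network for which the time average of the loss fails to exist.

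In dynamical systems, nonconvergence of time averages is called historic behavior~\cite{Ruelle}. Its standard source is an attracting heteroclinic cycle, as in Bowen's example~\cite{Gaunersdorfer,Takens} and the May--Leonard model~\cite{ML}, and invariant subspaces can make such cycles robust~\cite{GH}. Stochastic versions are studied in~\cite{HNS}. The closest result is that of Bakhtin, Raqu\'epas and Young~\cite{BRY}, who prove almost sure nonconvergence of empirical measures for degenerate planar diffusions with a stable cycle of saddles. From this literature we take the idea of phases whose lengths grow geometrically. Our ring of three repressors is modeled on the repressilator~\cite{EL}. We also use three familiar tools: invariant activation cones~\cite{PL}, approximate balance between layers~\cite{DHL}, and exponential drift functions~\cite{Hajek}. The new step is to produce the cycle from the minibatch noise of an ordinary network, uniformly as the step size tends to zero.

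\section{A motivating example: three neurons in a ring}

This section is informal. Consider three neurons, indexed by $j\in\mathbb Z/3$. Neuron $j$ has two locally stable directions. When it is \emph{on}, it points at a cluster $A_j$ of positive examples and grows until it fits them. When it is \emph{off}, it points at a cluster $B_j$ of very short inputs, and weight decay shrinks it exponentially. By homogeneity, a tiny neuron can turn as fast as a large one.

Two rare clusters of negative examples act as levers. A run of samples from $W_j$ turns the neuron off, and a run from $V_j$ turns it on. The speed of turning is proportional to the derivative of the logistic loss on the lever. We place $W_j$ so that neuron $j-1$ fires on it. When that neuron is large, $W_j$ is badly misclassified, and the derivative doubles in size from $1/2$ to $1$. The necessary runs then have the following relative lengths.
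\begin{center}
\begin{tabular}{llc}
\toprule
Transition of neuron $j$ & Neuron $j-1$ & Length of the run\\
\midrule
on $\to$ off & on and large & $1$\\
off $\to$ on & any state & $4/3$\\
on $\to$ off & tiny & $2$\\
\bottomrule
\end{tabular}
\end{center}
The probability of a run is exponentially small in its length. So neuron $j$ is nearly always off when its predecessor is large, and nearly always on when its predecessor is tiny. Smaller steps and larger batches only sharpen this distinction.

Now suppose that neuron~1 is large and neuron~3 is tiny. Neuron~2 is off and decays, so neuron~3 is on and grows. When neuron~3 becomes large it turns neuron~1 off, and the roles rotate. The time a neuron needs to regrow is proportional to the time it spent decaying. For suitable growth rates, each round therefore lasts much longer than all earlier rounds together. If $A_1$ holds most of the data, the average loss is near $0$ after a phase led by neuron~1, and near $\log2$ after a phase led by neuron~3.

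\section{Time averages without a limit}

We consider the network and the loss
\[
f(x,\theta)=\sum_{\iota=1}^M a_\iota\,(w_\iota\cdot x)_+,\qquad
L(\theta)=\E_{(x,y)\sim P}\,\ell\big(yf(x,\theta)\big),\qquad \ell(u)=\log(1+e^{-u}),
\]
where $P$ is a probability measure on $\R^{12}\times\{\pm1\}$. For a finite training set, $P$ is its empirical distribution and $L$ is the training loss. Both layers are trained by SGD with weight decay $\gamma>0$:
\begin{equation}\label{eq:sgd}
\theta_{n+1}=(1-\eta\gamma)\theta_n-\frac\eta b\sum_{i=1}^b\nabla_\theta\,\ell\big(y_if(x_i,\theta_n)\big).
\end{equation}
All samples are drawn independently from $P$, and the ReLU has derivative $0$ at $0$. We write $\bar L_n=\frac1n\sum_{k<n}L(\theta_k)$ for the time-averaged loss.

This is the two-layer, two-class case of the softmax model in~\cite{ZLSJ}. Indeed, the sum of the two output rows simply decays, and their difference divided by $\sqrt2$ plays the role of $a$ once the inputs are multiplied by $\sqrt2$.

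A \emph{cluster class} is specified by finitely many disjoint, bounded, nonempty open sets $O_k\subset\R^{12}\times\{\pm1\}$, positive numbers $p_k$ with sum one, and $\zeta>0$. It consists of all $P$ with $P(\bigcup_kO_k)=1$ and $|P(O_k)/p_k-1|<\zeta$ for every $k$. For every large $N$, such a class contains a nonempty open set of training sets of size $N$. It also contains distributions with smooth densities, and an i.i.d.\ training set from any member belongs to the class with probability tending to one.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $0<\varepsilon<1/4$. There are a cluster class $\cD$ of linearly separable distributions, disjoint nonempty open cones $U_1,U_2,U_3\subset\R^{12}$, and constants $\eta_0>0$ and $\Gamma>1$ with the following property. Let $P\in\cD$, $M\ge3$, $b\ge1$ and $0<\eta\le\eta_0$. Suppose that
\begin{equation}\label{eq:init}
\text{for each $j\in\{1,2,3\}$, some neuron of $\theta_0$ has $w\in U_j$ and $0<a\le\|w\|$.}
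\end{equation}
Then $\|\theta_n\|^2\le\max\{\|\theta_0\|^2,2/\gamma\}$ for all $n$, and almost surely, for all sufficiently large $n$,
\begin{equation}\label{eq:main}
\min_{n\le k\le\Gamma n}\bar L_k\le\varepsilon
\qquad\text{and}\qquad
\max_{n\le k\le\Gamma n}\bar L_k\ge\log2-\varepsilon .
\end{equation}
\end{theorem}

The other $M-3$ neurons are arbitrary, and $\eta_0$ does not depend on $P$, $M$, $b$ or $\theta_0$.

\subsection{The data}

The substitution $x=\gamma\tilde x$, $\theta=\tilde\theta/\sqrt\gamma$, $\eta=\tilde\eta/\gamma$ preserves $f$ and turns~\eqref{eq:sgd} into the same recursion with $\gamma=1$. We take $\gamma=1$ from now on. Put
\[
\alpha=\varepsilon/20,\qquad (g_1,g_2,g_3)=(\alpha^{-1},\alpha,\alpha^2).
\]
The number $g_j$ will be the growth rate of a small neuron that points at $A_j$. We then choose $\nu,\delta,\rho,\eta_0$ in this order, each sufficiently small in terms of the earlier parameters, and set
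\[
\kappa=\sqrt\delta,\qquad \zeta=\delta^7,\qquad t=\eta/(1-\eta).
\]
Constants in $O(\cdot)$ depend only on $\alpha$. Those in $O_\delta(\cdot)$ may also depend on $\delta$. We write $o(1)$ for a quantity that can be made uniformly as small as we wish by the successive choice of $\delta,\rho,\eta_0$.

There are twelve \emph{types}: the positive types $A_j,B_j$ with label $+1$, and the negative types $W_j,V_j$ with label $-1$, for $j\in\mathbb Z/3$. Let $Q$ be the symmetric matrix indexed by types that has unit diagonal and the following nonzero off-diagonal entries. If $k,l$ are positive types with different indices, then $Q_{kl}=-1/10$. For each $j$,
\begin{equation}\label{eq:gram}
\begin{gathered}
Q_{A_jB_j}=-\delta^5,\qquad Q_{W_jB_j}=Q_{V_jA_j}=\delta,\qquad Q_{W_jA_j}=Q_{V_jB_j}=-\delta^3,\\
Q_{W_{j+1}A_j}=-\delta,\qquad Q_{W_{j+1}B_j}=2\delta^4 .
\end{gathered}
\end{equation}
By diagonal dominance, $Q$ has spectrum in $[1/2,3/2]$. It is thus the Gram matrix of a basis $(v_k)$ of unit vectors in $\R^{12}$. We assign to each type a probability $p_k$ and a radius $\bar r_k$:
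\begin{center}
\begin{tabular}{cccccc}
\toprule
$k$ & $A_1$ & $A_j$ $(j=2,3)$ & $B_j$ & $W_j$ & $V_j$\\
\midrule
$p_k$ & $1-5\alpha-6\rho$ & $\alpha$ & $\alpha$ & $\rho$ & $\rho$\\
$\bar r_k$ & $2(1+g_1)/(1-5\alpha)$ & $2(1+g_j)/\alpha$ & $\delta$ & $\delta^{-2}$ & $\tfrac32\delta^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
The set $O_k$ consists of the pairs $(x,y)$ such that $y$ is the label of $k$ and
\[
yx=r\sum_l\xi_lv_l,\qquad \sum_l\xi_l=1,\qquad |r/\bar r_k-1|<\zeta,\qquad \|\xi-e_k\|_\infty<\zeta .
\]
This defines $\cD$. The vector that has inner product $1$ with every $v_k$ separates the labels. All inputs have norm at most $2\delta^{-2}$. So for $\gamma\le\delta^2/2$ the original inputs lie in the unit ball, as in~\cite{ZLSJ}.

\subsection{Coordinates for a neuron}

A neuron $(a,w)$ is \emph{active} on a sample if $w\cdot x>0$. Let $s_i=1/(1+e^{y_if(x_i,\theta)})$, and let primes denote values after one step. Then
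\begin{equation}\label{eq:step}
(1+t)(a',w')=(a+t\,w\cdot G,\ w+t\,aG),\qquad G=\frac1b\sum_is_iy_ix_i\one\{w\cdot x_i>0\}.
\end{equation}
When the coordinates of $w$ in the basis $(v_k)$ have a positive sum $m$, we write
\[
w=m\sum_k\lambda_kv_k,\qquad h=a/m .
\]
For the $i$th sample, with parameters $(r_i,\xi_i)$, put
\[
u_i=\frac tb\,s_ir_i\one\{w\cdot x_i>0\},\qquad u=\sum_iu_i,\qquad q_i=\xi_i^\top Q\lambda=\frac{y_i\,w\cdot x_i}{mr_i}.
\]
Note that $0\le u\le2t\delta^{-2}$, and that the neuron is active on sample $i$ exactly when $y_iq_i>0$. For $h>0$, equation~\eqref{eq:step} becomes
\begin{equation}\label{eq:coord}
m'=m\,\frac{1+hu}{1+t},\qquad
\lambda'=\frac{\lambda+h\sum_iu_i\xi_i}{1+hu},\qquad
h'=\frac{h+\sum_iu_iq_i}{1+hu}.
\end{equation}
In particular, $\lambda'$ is a convex combination of $\lambda$ and the vectors $\xi_i$ of the active samples.

\section{From rare minibatches to an expanding cycle}

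This section states the steps that lead to Theorem~\ref{thm:main}. Their proofs are in the appendices.

\subsection{The neurons sort into three families}

Fix $j$, and call the four positive types other than $A_j,B_j$ \emph{foreign}. Let $\cK_j$ be the cone of neurons with $m>0$ such that
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item $\lambda_k\ge-2\zeta$ for all $k$, and $\lambda_k\le2\zeta$ for foreign $k$;
\item $\lambda_{A_j}+\lambda_{B_j}\ge\kappa/2$, and $\lambda_k-\lambda_l\le4\delta$ for all negative types $k,l$;
\item $0<h\le1+\kappa$, and $h\ge\max\{\lambda_{A_j},\lambda_{B_j}\}-\kappa$.
\end{enumerate}
Let $\cC_j\subset\cK_j$ be the cone on which, in addition,
\begin{enumerate}[label=(C4)]
\item $\lambda_{W_{j+1}}\le2\delta\lambda_{A_j}+3\zeta$, and $\lambda_k\le3\delta^3$ for the other negative types $k$.
\end{enumerate}
The three cones $\cK_j$ are disjoint. On $\cK_j$ we have $\|\lambda\|_1\le1+O(\zeta)$. Hence $\|(a,w)\|\le2m$, and $q_i=(Q\lambda)_k+O(\zeta)$ for a sample of type $k$. On $\cC_j$ we also have $\lambda_{A_j}+\lambda_{B_j}=1-O(\delta)$, and so $h\ge1/3$.

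We define $U_j$ by the conditions $m>0$, $\lambda_k>0$ for all $k$, $\lambda_k<\zeta$ for foreign $k$, $\kappa/2<\lambda_{A_j}+\lambda_{B_j}<\kappa$, and $|\lambda_k-\lambda_l|<\delta$ for negative $k,l$. On $U_j$ we have $\|w\|\le m$. Thus~\eqref{eq:init} implies that
\begin{equation}\label{eq:init2}
\text{each of $\cK_1,\cK_2,\cK_3$ contains a neuron of $\theta_0$.}
\end{equation}
This is all that the proof uses about $\theta_0$.

\begin{lemma}[invariance]\label{lem:inv}
The following hold for every minibatch.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\|\theta'\|^2\le(\|\theta\|^2+\frac32t)/(1+t)$. So the ball $\|\theta\|^2\le2$ is entered by a deterministic time and is never left.
\item A neuron in $\cK_j$ is inactive on foreign samples. If it is active on a sample of negative type $k$, then $\lambda_k\le2\delta_k$ and $-2\delta_k\le q_i<0$, where $\delta_k=\delta$ for $k=W_{j+1}$ and $\delta_k=\delta^3$ otherwise.
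\item A neuron in $\cK_j$ stays in $\cK_j$, and a neuron in $\cC_j$ stays in $\cC_j$.
\end{enumerate}
\end{lemma}

Say that a neuron is \emph{exposed} to a positive type $k$ if $a>0$ and $w\cdot v_k\ge\delta^6\|(a,w)\|$.

\begin{lemma}[alignment]\label{lem:align}
There is $T=T(\alpha,\delta)$ such that the following holds. Suppose that $\|\theta\|^2\le2$, that a neuron is exposed to $k\in\{A_j,B_j\}$, and that the next $n$ minibatches contain only samples of type $k$, where $T\le nt\le T+2$. Then the neuron ends with $m>0$, $\|\lambda-e_k\|_\infty\le2\zeta$ and $|h-1|\le\delta$. In particular, it ends in $\cC_j$.
\end{lemma}

\begin{lemma}[sorting]\label{lem:sort}
Assume~\eqref{eq:init2}. Almost surely, every neuron either enters one of the cones $\cC_j$ or tends to zero, and each $\cC_j$ is entered by some neuron.
\end{lemma}

It is therefore enough to study the following Markov chain, which we call a \emph{sorted run}. It starts in the ball $\|\theta\|^2\le2$, with three fixed nonempty sets of neurons, the \emph{families}, lying in $\cC_1,\cC_2,\cC_3$. It follows~\eqref{eq:sgd}, except that the remaining neurons are set to zero as soon as their total squared norm exceeds $\delta^3$. These neurons then contribute at most $\delta$ to $|f|$ on the data, so $f\ge-\delta$ there. The rest of this section concerns sorted runs.

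\subsection{Each family turns off the next}

The \emph{size} and the \emph{depth} of family $j$ are
\[
S_j=\sum_{\text{family }j}m^2\le18,\qquad D_j=-\frac{\log S_j}{2t}.
\]
For a neuron of family $j$, define the linear functions
\[
z^{\on}(\lambda)=\delta^{-5}(Q\lambda)_{B_j},\qquad z^{\off}(\lambda)=\delta^{-5}(Q\lambda)_{A_j},
\]
and let $Z_j^{\on},Z_j^{\off}$ be their maxima over the family. Family $j$ is \emph{on} if $Z_j^{\on}\le-0.01$, and \emph{off} if $Z_j^{\off}\le-0.01$. It may be neither. Put
\[
\beta=\delta^6b/t,\qquad K=\lceil(T+1)/t\rceil,\qquad \omega^{\on}=0.51,\qquad \omega^{\off}=0.76,
\]
and for $*\in\{\on,\off\}$ let
\[
\Phi_j^*=\min\big\{1,\exp\big(\Lambda^*(Z_j^*+0.01)\big)\big\},\qquad \Lambda^*=\frac{0.99\,\beta\log(1/\rho)}{\omega^*}.
\]
Thus $\Phi_j^*=1$ whenever the family is not in state $*$.

\begin{lemma}[holding]\label{lem:hold}
We always have $\E[(\Phi_j^{\off})'\mid\theta]\le\Phi_j^{\off}+\rho^{1.25\beta}$. If $S_{j-1}\le\delta^2$, then also $\E[(\Phi_j^{\on})'\mid\theta]\le\Phi_j^{\on}+\rho^{1.8\beta}$.
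\end{lemma}

\begin{lemma}[switching]\label{lem:switch}
From every state, the probability that $\Phi_j^{\on}\le1/2$ after $K$ steps is at least $\rho^{1.6\beta}$. If family $j-1$ is on and $S_{j-1}\ge\kappa$, the probability that $\Phi_j^{\off}\le1/2$ after $K$ steps is at least $\rho^{1.2\beta}$.
\end{lemma}

What matters is that $1.2<1.25$ and $1.6<1.8$. Both comparisons improve as $b/\eta$ grows, which is why one class of data works for all small step sizes and all batch sizes.

\subsection{The phases grow geometrically}

By~\eqref{eq:coord}, a depth changes by $O_\delta(1)$ in one step and increases by at most $1$. Fix $C_0>0$ so large that $D_j\ge-C_0$ always, and that $D_j\ge C_0-1$ forces $S_j\le\delta^2$ now and during the next $K$ steps. Call family $j$ \emph{dormant} if $D_j\ge C_0$. Let $\bar s_j$ be the mean of $1/(1+e^{f(x,\theta)})$ under $P$ conditioned on type $A_j$. The constants $C_0$ and $C_1$ may depend on all parameters, but not on the starting state.

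\begin{lemma}[occupation times]\label{lem:count}
There is an almost surely finite random variable $\Xi\ge0$, with $\Pr(\Xi\le C_1)\ge1/2$, such that the following hold for all $j$ and all intervals $I=[n,n')$. Here $e=\nu n'+\Xi$, and $\#$ counts times in $I$.
\begin{enumerate}[label=(E\arabic*),itemsep=1pt]
\item If family $j-1$ is dormant throughout $I$, then $\#\{j\text{ not on}\}\le e$.
\item $\#\{j-1\text{ on},\ S_{j-1}\ge\kappa,\ j\text{ not off}\}\le e$.
\item $D_j(n')-D_j(n)\ge(1+g_j)\,\#\{j\text{ off}\}-g_j|I|-e$.
\item $g_j\,\#\{S_j<\kappa\}\le D_j(n)_++(1+g_j)\,\#\{j\text{ not on}\}+e$.
\item $2(1+g_j)\sum_{I}\bar s_j\one\{j\text{ on}\}\le D_j(n)_++|I|+e$.
\end{enumerate}
\end{lemma}

Let $\Gamma=(7/\alpha^2)^3$, and let $\cH$ be the event that
\[
\limsup_{n\to\infty}\min_{n\le k\le\Gamma n}\bar L_k\le\varepsilon/2
\qquad\text{and}\qquad
\liminf_{n\to\infty}\max_{n\le k\le\Gamma n}\bar L_k\ge\log2-\varepsilon/2 .
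\]
For a bounded sequence of losses, adding or deleting finitely many initial terms changes $\bar L_k$ by a quantity that tends to zero. So it does not affect $\cH$.

\begin{proposition}\label{prop:cycle}
For every sorted run, $\Pr(\cH)=1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The norm bound follows from Lemma~\ref{lem:inv}(a). Consider any time $n$ at which $\|\theta_n\|^2\le2$ and each $\cC_j$ contains a neuron. Start a sorted run from $\theta_n$, taking the neurons in $\cC_j$ as family $j$ and using the same future samples as SGD. By Proposition~\ref{prop:cycle}, almost surely all of these countably many runs satisfy $\cH$. By Lemma~\ref{lem:sort}, almost surely one of them coincides with SGD forever. Hence SGD satisfies $\cH$, which implies~\eqref{eq:main}.
\end{proof}

\section{Implications and open questions}

In this section $P\in\cD$, $M\ge3$, and all step sizes are at most $\eta_0$.

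\subsection{No invariant measure describes the run}

\begin{corollary}\label{cor:random}
Initialize independently with $w_\iota\sim N(0,\sigma_w^2I)$ and $a_\iota\sim N(0,\sigma_a^2)$, where $0<\sigma_a\le2\sigma_w$. There is $c=c(\varepsilon)>0$ such that~\eqref{eq:init} holds with probability at least $1-3e^{-cM}$. From every $\theta_0$ that satisfies~\eqref{eq:init}, the empirical measures $\mu_n$ almost surely do not converge weakly, and $\bar L_n$ does not converge in probability.
\end{corollary}

\begin{proof}
Each neuron has $w\in U_j$ and $0<a\le\|w\|$ with probability at least some $c>0$, which gives the first claim. The second holds because $L$ is continuous and the iterates are bounded. For the third, $|\bar L_k-\bar L_{k'}|\le C|k-k'|/n$ for $k,k'\ge n$ and a constant $C$. If $\bar L_n$ converged in probability, we could apply this on a fixed grid of multiples of $n$. The oscillation of $\bar L$ on $[n,\Gamma n]$ would then tend to zero in probability, contrary to~\eqref{eq:main}.
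\end{proof}

The condition on the variances includes the Gaussian He, LeCun and Xavier schemes. The corollary shows that the subsequence in~\cite[Section~5.3]{ZLSJ} cannot be removed for SGD on neural networks. Taking $b=1$, it also shows that the limit postulated in~\cite[Assumption~1]{CLGJ} can fail to exist, even if it is allowed to depend on the initialization and on the run.

\subsection{Large batches differ from the full batch}

\begin{corollary}\label{cor:gd}
There is a nonempty open set of initializations from which full-batch gradient descent satisfies $\limsup_n\bar L_n\le\varepsilon$, while SGD with the same step size and any finite batch size almost surely satisfies~\eqref{eq:main} for all large $n$.
\end{corollary}

The proof is in Appendix~\ref{app:gd}. From these initializations, the forgetting is entirely due to sampling.

\subsection{Decreasing the step size need not restore convergence}

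\begin{corollary}
Let $\theta_0$ satisfy~\eqref{eq:init}, and let $(\eta_l,b_l)_{l\ge1}$ be any step sizes and batch sizes, for instance $\eta_l=10^{-l}\eta_0$. There are deterministic stage lengths such that SGD with parameters $(\eta_l,b_l)$ in stage $l$ almost surely has $\liminf_n\bar L_n\le\varepsilon$ and $\limsup_n\bar L_n\ge\log2-\varepsilon$.
\end{corollary}

\begin{proof}
The cones $\cK_j$ do not depend on $\eta$ or $b$, so~\eqref{eq:init2} holds at the start of each stage. If stage $l$ were continued forever, $\cH$ would hold almost surely. Choose its length so that, with probability at least $1-2^{-l}$, the average reaches both levels during the stage. Then apply the Borel--Cantelli lemma.
\end{proof}

\subsection{Discussion}

The cycle is possible because the minibatch noise on a neuron is proportional to its norm. A neuron can therefore become exponentially small, and its depth records how long it has been decaying. A general convergence theorem for time averages needs a hypothesis that excludes such cycles, for example nondegenerate additive noise. For the same reason, our result concerns exact arithmetic.

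Several questions remain. We do not show that the law of the last iterate fails to converge, since different runs could be spread over different phases of the cycle. Our proof uses sampling with replacement, and it does not cover random reshuffling or full-batch descent with large steps. It would also be useful to know whether natural data can produce similar cycles on observable time scales.

\appendix

\section{Proof of Lemma~\ref{lem:inv}}

When $j$ is fixed we write $A,B,W,V,W^+$ for $A_j,B_j,W_j,V_j,W_{j+1}$.

\begin{proof}
(a) By~\eqref{eq:step}, each neuron satisfies
\begin{equation}\label{eq:norm}
(1+t)^2\|(a',w')\|^2\le(1+4t^2\delta^{-4})\|(a,w)\|^2+4t\,a\,w\cdot G .
\end{equation}
The sum of $a\,w\cdot G$ over all neurons is $\frac1b\sum_is_iy_if(x_i,\theta)$, which is at most $\sup_\tau\tau/(1+e^\tau)\le e^{-1}$. For small $t$ we get $(1+t)^2\|\theta'\|^2\le(1+t)\|\theta\|^2+\frac32t$, and the claim follows.

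(b) For a foreign sample, (C1) and (C2) give $q_i\le-\kappa/20+O(\delta)<0$, so the neuron is inactive. For a sample of negative type $k$, (C1) and~\eqref{eq:gram} give $q_i\ge\lambda_k-\frac32\delta_k$. If the neuron is active then $q_i<0$, and both bounds follow.

(c) First note that if some negative sample is active, then (b) and (C2) bound the coordinates of all negative types by $6\delta$. In that case
\begin{equation}\label{eq:slack}
\lambda_A+\lambda_B=1-O(\delta)\qquad\text{and}\qquad h\ge1/3 .
\end{equation}
By~\eqref{eq:coord}, $\lambda$ and $h$ change by $O_\delta(t)$ in one step. So an affine inequality in $\lambda$ is preserved in either of two cases: every active $\xi_i$ satisfies it, or it holds with a slack that is bounded below in terms of $\delta$.

Every active $\xi_i$ satisfies (C1), by (b). The first part of (C2) is satisfied by every active $\xi_i$ unless a negative sample is active, and then~\eqref{eq:slack} gives slack. The inequality $\lambda_k-\lambda_l\le4\delta$ and the bound on $\lambda_k$ in (C4) are satisfied by every active $\xi_i$ unless a sample of type $k$ is active. In that case (b) gives slack, except for the first inequality of (C4). There $k=W^+$, and $q_i<0$ means that $\lambda_{W^+}\le\delta\lambda_A-2\delta^4\lambda_B+O(\zeta)$. The slack is then at least $\delta\lambda_A+2\delta^4\lambda_B-O(\zeta)\ge\delta^4$, by~\eqref{eq:slack}.

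It remains to check (C3). We have $h'>0$, because either all active $q_i$ are positive or~\eqref{eq:slack} holds. For the upper bound, there is slack $\kappa$ if $h<1$. If $h\ge1$, we use $q_i\le1+O(\zeta)$ in the identity
\[
(1+hu)(1+\kappa-h')=(1+\kappa-h)+\sum_iu_i\big((1+\kappa)h-q_i\big).
\]
For the lower bound put $\psi=h-\lambda_A+\kappa\ge0$. There is slack if $\psi\ge\delta$, so assume that $\psi<\delta$. We have
\[
(1+hu)\psi'=\psi+\sum_iu_i\,(q_i-h\xi_{i,A}+\kappa h),
\]
and the bracket is positive for every active sample:
\begin{itemize}[itemsep=0pt]
\item for type $A$, $q_i\ge\lambda_A-O(\delta)\ge h+\kappa-O(\delta)$ and $h\xi_{i,A}\le h+O(\zeta)$;
\item for type $B$, $q_i>0$ and $\xi_{i,A}\le\zeta<\kappa$;
\item for a negative type, the bracket is at least $-2\delta+(\kappa-\zeta)/3$, by (b) and~\eqref{eq:slack}.
\end{itemize}
The same argument applies with $A$ and $B$ exchanged.
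\end{proof}

\section{Proofs of Lemmas~\ref{lem:align} and~\ref{lem:sort}}

In the ball $\|\theta\|^2\le2$ we have $|f(x,\theta)|\le\|x\|\le2\delta^{-2}$. So $s_ir_i$ is bounded below by a positive constant that depends only on $\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Divide the neuron by its initial norm, and multiply its $n$th iterate by $(1+t)^n$. This does not affect $\lambda$ or $h$. Keeping the actual values of $s_i$, the rescaled iterates satisfy $\|(a_0,w_0)\|=1$ and
\[
a_{n+1}=a_n+t\,w_n\cdot G_n,\qquad w_{n+1}=w_n+t\,a_nG_n .
\]
Let $X$ be the convex set of vectors $\sum_l\xi_lv_l$ with $\sum_l\xi_l=1$ and $\|\xi-e_k\|_\infty\le\zeta$. Its elements lie within $12\zeta$ of $v_k$. By induction, $a_n>0$ and $w_n=w_0+c_n\hat x_n$, with $c_n\ge0$ and $\hat x_n\in X$. Indeed, this form gives $w_n\cdot\hat x\ge\delta^6/2$ for all $\hat x\in X$. So the neuron is active on every sample of type $k$, and for some $c=c(\delta)>0$,
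\[
a_{n+1}\ge a_n+ct,\qquad c_{n+1}\ge c_n+ct\,a_n .
\]
Choose $T$ so that $c_n\ge\zeta^{-2}$ whenever $nt\ge T$.

For $nt\le T+2$ the rescaled iterates are $O_\delta(1)$. The quantity $a_n^2-\|w_n\|^2$ changes by $O_\delta(t^2)$ per step, since the terms linear in $t$ cancel. It therefore stays in $[-2,2]$. At the final time, $m=c_n+O(1)$ and $\|w_n\|=c_n(1+O(\zeta))$, and hence $a_n=c_n(1+O(\zeta))$. This gives $\|\lambda-e_k\|_\infty\le\zeta+O(\zeta^2)$ and $h=1+O(\zeta)$. Conditions (C1)--(C4) follow directly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
We may start after the ball $\|\theta\|^2\le2$ has been entered. Whenever a neuron is exposed, Lemma~\ref{lem:align} puts it in some $\cC_j$ after $K$ more steps with conditional probability at least $(\alpha/2)^{bK}$. By L\'evy's zero--one law, a neuron that is exposed infinitely often almost surely enters some $\cC_j$.

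A neuron in $\cK_j$ is always exposed. Indeed, for one $k\in\{A_j,B_j\}$ we have $w\cdot v_k=m(Q\lambda)_k\ge m(\kappa/4-O(\delta))$, while $\|(a,w)\|\le2m$. As the cones $\cK_j$ are invariant and disjoint, this neuron enters $\cC_j$.

Now consider a nonzero neuron at a time when it is not exposed. A positive sample contributes at most $O(\delta^6)\|(a,w)\|^2/b$ to $a\,w\cdot G$, and the contribution is nonpositive if $a\le0$. A negative sample contributes at most $\delta^{-2}\|(a,w)\|^2/b$. Let $N_-$ be the number of negative samples in the minibatch. By~\eqref{eq:norm}, $\log\|(a,w)\|^2$ increases by at most
\[
t\big(-2+O(\delta^6)+4\delta^{-2}N_-/b+O_\delta(t)\big).
\]
The variables $N_-/b$ are i.i.d.\ with mean at most $7\rho$. By the strong law of large numbers, almost surely every neuron that is exposed only finitely often tends to zero.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:hold} and~\ref{lem:switch}}

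Fix $j$. To treat both states together, we give each a home type $H$, a rival type $R$ and a lever type $J$:
\[
(H,R,J)=(A,B,W)\ \text{ for on},\qquad (H,R,J)=(B,A,V)\ \text{ for off}.
\]
In both cases $z=\delta^{-5}(Q\lambda)_R$. On $\cC_j$, the entries~\eqref{eq:gram} together with (C1) and (C4) give
\begin{align*}
z^{\on}&\ge\delta^{-5}\lambda_B+\delta^{-4}\lambda_W+2\delta^{-1}\lambda_{W^+}-\lambda_A-O(\delta),\\
z^{\off}&\ge\tfrac12\delta^{-5}\lambda_A+\delta^{-4}\lambda_V-\lambda_B-O(\delta).
\end{align*}
In the second line, the first part of (C4) absorbs the term $-\delta^{-4}\lambda_{W^+}$. We record four facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item We always have $z\ge-1-O(\delta)$. If $z\le1$, then $\lambda_R=O(\delta^5)$, $\lambda_J=O(\delta^4)$, $\lambda_H=1-O(\delta)$ and $|h-1|\le2\kappa$. In that case
\[
(Q\lambda)_J=\lambda_J+\delta\lambda_R-\delta^3\lambda_H+O(\zeta)\le-\delta^3/2,
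\]
and the neuron is active on all samples of types $H$ and $J$.
\item If $z\le-0.01$, the neuron is inactive on type $R$. If $z^{\on}\le0$, then $\lambda_{W^+}\le0.6\,\delta$.
\item For a sample of type $H$, $z(\xi_i)=-1+O(\delta^2)$. For type $J$, $z(\xi_i)=\delta^{-4}+O(\delta^2)$. For every other negative type, $z(\xi_i)\le3/\delta$.
\item A neuron of any family outputs $hm^2r_i(-q_i)_+$ on a negative sample. By Lemma~\ref{lem:inv}(b), $|f|=O(\delta)$ on type $V_j$, and $|f|=O(\delta+S_{j-1}/\delta)$ on type $W_j$. So $s_ir_i=(\frac34+O(\delta))\delta^{-2}$ on type $V_j$. If $S_{j-1}\le\delta^2$, then $s_ir_i=(\frac12+O(\delta))\delta^{-2}$ on type $W_j$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:hold}]
We drop the indices. If $Z>-0.01$, then $\Phi'\le1=\Phi$. If $Z<-0.98$, then $Z'\le-0.97$, so $\Phi'\le e^{-0.96\Lambda}\le\rho^{0.95\beta/\omega}$. This is at most $\rho^{1.8\beta}$ for on and $\rho^{1.25\beta}$ for off.

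Let $-0.98\le Z\le-0.01$. By~\eqref{eq:coord}, every neuron of the family satisfies
\[
z'-Z\le\sum_i\frac{hu_i}{1+hu}\big(z(\xi_i)-Z\big).
\]
Only samples of type $H$ and negative samples can be active. By (F1) and (F3), each sample of type $H$ contributes at most $-c/\beta$, where $c=c(\delta)>0$. By (F3) and (F4), each sample of type $J$ contributes at most $(1+\kappa)\frac tbs_ir_i(\delta^{-4}+2)\le\omega/\beta$. Each other negative sample contributes at most $O(\delta^{-3})t/b\le\omega/\beta$. Hence
\begin{equation}\label{eq:Z}
Z'-Z\le(\omega N_--cN_H)/\beta,
\end{equation}
where $N_-$ and $N_H$ count the negative samples and the samples of type $H$. Since the samples are independent,
\[
\E\big[e^{\Lambda(Z'-Z)}\mid\theta\big]\le\E\,\rho^{-0.99N_-+cN_H}
\le\Big(1+7\rho^{0.01}-\frac\alpha2(1-\rho^c)\Big)^b\le1
\]
for small $\rho$. As $\Phi'\le\Phi\,e^{\Lambda(Z'-Z)}$, we get $\E[\Phi'\mid\theta]\le\Phi$.
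\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
We begin with the second claim. Suppose that the first $n_1=\lceil1.1\,\delta^6/t\rceil$ minibatches contain only type $W_j$, and that the next $K-n_1$ contain only type $B_j$. This has probability at least $(\rho/2)^{bn_1}(\alpha/2)^{bK}$. Since $bn_1\le1.11\beta$ and $bK=O_\delta(\beta)$, the probability is at least $\rho^{1.2\beta}$ for small $\rho$.

During the first $n_1$ steps, the quantities $\lambda$, $h$ and $\log m$ of every neuron in a family change by $O(\delta^4)$ in total. By (F1) and (F2), each neuron of family $j-1$ therefore satisfies
\[
-q_i=\delta\lambda_{A_{j-1}}-\lambda_{W_j}-O(\delta^4)\ge\delta/3
\]
on these samples. As $S_{j-1}\ge\kappa$ initially, the output on them is at least $\delta^{-1/2}/4$, and so $s_i=1-o(1)$.

By (F1) and (F3), a neuron of family $j$ with $z^{\on}\le1$ now gains at least $0.99\,t\delta^{-6}$ in $z^{\on}$ per step. A neuron with $z^{\on}>1$ keeps that property, by convexity. After $n_1$ steps, every neuron of the family has
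\[
z^{\on}\ge\min\{1,\,-1-O(\delta)+0.99\cdot1.1\}\ge0.05 .
\]
Thus $w\cdot v_{B_j}\ge0.05\,\delta^5m$, and the neuron is exposed to $B_j$. By Lemma~\ref{lem:align}, it ends with $\|\lambda-e_{B_j}\|_\infty\le2\zeta$. Therefore $Z_j^{\off}=-1+O(\delta^2)$ and $\Phi_j^{\off}\le1/2$.

For the first claim, use $\lceil1.5\,\delta^6/t\rceil$ minibatches of type $V_j$, followed by type $A_j$ until step $K$. In the same way, this has probability at least $\rho^{1.6\beta}$. By (F4), $z^{\off}$ gains at least $0.74\,t\delta^{-6}$ per step of the first stage while it is at most $1$. As $0.74\cdot1.5=1.11$, every neuron of the family becomes exposed to $A_j$. Lemma~\ref{lem:align} then gives $Z_j^{\on}=-1+O(\delta^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}

\begin{proof}
We show that each estimate holds with an error that is the sum of three terms: at most $\nu|I|/2$, a constant, and increments of finitely many martingales with bounded differences. Neither the constant nor the bounds on the differences depend on the starting state. For such a martingale $Y$ with $Y_0=0$ and any $\nu'>0$, the Azuma--Hoeffding inequality and a union bound show that $\sup_n(|Y_n|-\nu'n)$ is finite almost surely, with a tail bound that is uniform in the starting state. Taking $\nu'$ small then gives $\Xi$ and $C_1$.

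\emph{Estimates (E1) and (E2).} For (E2), let $\Phi=\Phi_j^{\off}$, $p=\rho^{1.2\beta}$ and $p'=\rho^{1.25\beta}$, and let $I_k$ be the indicator that time $k$ is counted. With $\cF_k$ denoting the history up to time $k$, we have
\begin{equation}\label{eq:block}
\E[\Phi(k+K)\mid\cF_k]\le\Phi(k)+Kp'-\tfrac p2I_k .
\end{equation}
Indeed, if $I_k=0$ we apply Lemma~\ref{lem:hold} $K$ times. If $I_k=1$, then $\Phi(k)=1$ and we apply Lemma~\ref{lem:switch}. Summing~\eqref{eq:block} over $I$ gives
\[
\frac p2\sum_{k\in I}I_k\le K+Kp'|I|+\sum_{k\in I}\big(\Phi(k+K)-\E[\Phi(k+K)\mid\cF_k]\big).
\]
The last sum splits into $K$ martingales according to $k\bmod K$. Moreover, $2Kp'/p\le2K\rho^{0.05\delta^6/t}\le\nu/2$ for all small $t$, uniformly in $b$. This proves (E2).

For (E1), take $\Phi=\Phi_j^{\on}$, $p=\rho^{1.6\beta}$ and $p'=\rho^{1.8\beta}$. Then~\eqref{eq:block} holds at every time at which family $j-1$ is dormant, and the same summation applies.

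\emph{Estimates (E3) and (E5).} Write $\Delta D_j=D_j'-D_j$. The ratio $S_j'/S_j$ is a weighted mean of $(m'/m)^2$ over the family. So $-\Delta D_j$ lies between the smallest and the largest value over the family of
\[
\frac1t\log\frac{1+hu}{1+t}=\frac{hu}t-1+O_\delta(t).
\]
Samples of type $B_j$ and negative samples contribute to $u/t$ at most the sum of their $r_i/b$. This bound is the same for all neurons, and its mean is $O(\delta+\rho\delta^{-2})=o(1)$. Samples of type $A_j$ contribute at most the sum of their $s_ir_i/b$, which has mean $2(1+g_j)\bar s_j+o(1)$. If the family is off, they contribute nothing. If it is on, they contribute exactly this sum, and $h=1+o(1)$. Since $h\le1+\kappa$ always,
\begin{equation}\label{eq:drift}
2(1+g_j)\bar s_j\one\{\text{on}\}-1-o(1)\le\E[-\Delta D_j\mid\theta]\le2(1+g_j)\bar s_j\one\{\text{not off}\}-1+o(1).
\end{equation}
As $f\ge-\delta$, we have $\bar s_j\le\frac12+\delta$, and summing the upper bound gives (E3). Summing the lower bound and using $D_j\ge-C_0$ gives (E5).

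\emph{Estimate (E4).} If $S_j\le2\kappa$, then $|f|=O(\kappa)$ on type $A_j$, because the other families are inactive there. In that case $\bar s_j=\frac12+o(1)$. Choose a smooth function $\chi$ with $0\le\dot\chi\le1$, such that $\chi=0$ on $(-\infty,\log\frac1{2\kappa}]$ and $\dot\chi=1$ on $[\log\frac1\kappa,\infty)$. Put $\hat D=\chi(2tD_j)/(2t)$. Then $0\le\hat D\le(D_j)_+$, and $\Delta\hat D=\dot\chi(2tD_j)\Delta D_j+O_\delta(t)$. The lower bound in~\eqref{eq:drift} gives
\[
\E[-\Delta\hat D\mid\theta]\ge g_j\one\{S_j<\kappa\}-(1+g_j)\one\{\text{not on}\}-o(1).
\]
Summing over $I$ proves (E4).
\end{proof}

\section{Proof of Proposition~\ref{prop:cycle}}

\begin{proof}
Let $n_0=\lceil(C_0+C_1)/\nu\rceil$. Call a state \emph{primed} if, for some $j$, family $j$ is not dormant and $D_{j-1}\ge n_0$. Steps~1 and~2 show that a run from a primed state satisfies $\cH$ on the event $\{\Xi\le C_1\}$. In these two steps we relabel time so that the run starts at $n_0$. Then Lemma~\ref{lem:count} holds with $e=\nu n'$, and $C_0\le\nu n$ at all times $n$. Recall that the constants in $O(\cdot)$ do not depend on $\nu$.

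\medskip\noindent\textbf{Step 1: each phase leads to the next.}
Put $d_1=\alpha/4$ and $d_2=d_3=1/2$. Say that time $n$ \emph{opens a $j$-phase} if family $j$ is not dormant at time $n$ and $D_{j-1}(n)\ge d_jn$. Time $n_0$ opens a phase. Given such a time $n$, let $n'>n$ be the first later time at which family $j-1$ is not dormant. We show that $n'$ is finite and opens a $(j-1)$-phase.

Let $k\in[n,n']$ be finite, and consider the times in $[n,k)$. By (E1), family $j$ is on at all but $\nu k$ of them. By (E4) and $D_j(n)<C_0$, we have $S_j\ge\kappa$ at all but $O(\nu k)$ of them. So by (E2), and then (E3),
\begin{equation}\label{eq:phase}
\#\{j+1\text{ not off}\}=O(\nu k),\qquad D_{j+1}(k)\ge k-n-O(\nu k).
\end{equation}
In particular, family $j+1=j-2$ is dormant at all times in $[2n,n']$.

Suppose that $2n<k\le n'$. Family $j-1$ is dormant on $[2n,k)$, so $S_{j-1}<\kappa$ there. Applying (E1) and (E4) to this family gives
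\[
g_{j-1}(k-2n)\le D_{j-1}(2n)_++O(\nu k).
\]
Hence $n'$ is finite. Depths increase by at most $1$ per step, so $D_{j-1}(2n)\le3n$ once $n$ is large. Since $g_{j-1}\ge\alpha^2$, we conclude that
\begin{equation}\label{eq:upper}
n'\le7\alpha^{-2}n\qquad\text{for all sufficiently late phases.}
\end{equation}

In the other direction, (E3) gives $\nu n'\ge C_0>D_{j-1}(n')\ge d_jn-g_{j-1}(n'-n)-\nu n'$. Therefore
\begin{equation}\label{eq:ratio}
\frac n{n'}\le\frac{g_{j-1}+2\nu}{g_{j-1}+d_j}\le
\begin{cases}4\alpha,&j=1,\\ 1-\alpha/3,&j=2,\\ 2\alpha,&j=3.\end{cases}
\end{equation}
In each of the three cases,~\eqref{eq:phase} and~\eqref{eq:ratio} give $D_{j-2}(n')=D_{j+1}(n')\ge d_{j-1}n'$. So $n'$ opens a $(j-1)$-phase, and the phases follow one another forever in the cyclic order $1,3,2$.

\medskip\noindent\textbf{Step 2: the loss at the end of a phase.}
On positive samples the loss is at most $\log2+\delta$. It also equals $-\log(1-s)\le2s$, where $s=1/(1+e^f)\le\frac12+\delta$. Negative samples contribute $O(\rho\delta^{-2})$ to $L$. If family~1 is off, then $|f|\le\delta$ on type $A_1$. Consequently
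\begin{equation}\label{eq:loss}
L\le1,\qquad L\le2\bar s_1+4\alpha,\qquad L\ge\log2-4\alpha\ \text{ if family 1 is off.}
\end{equation}
Let $[n,n')$ be a $1$-phase. By (E1) and (E5), the sum of $2\bar s_1$ over the phase is at most $\alpha n'+O(\nu n')$. By~\eqref{eq:ratio} and~\eqref{eq:loss},
\[
\sum_{k<n'}L(\theta_k)\le n+5\alpha n'+O(\nu n')\le10\alpha n' .
\]
If instead $[n,n')$ is a $3$-phase, then~\eqref{eq:phase},~\eqref{eq:ratio} and~\eqref{eq:loss} give
\[
\sum_{k<n'}L(\theta_k)\ge\big(n'-n-O(\nu n')\big)(\log2-4\alpha)\ge(\log2-6\alpha)\,n' .
\]
By~\eqref{eq:upper}, every sufficiently late interval $[n,\Gamma n]$ contains the ends of three consecutive phases. Since $10\alpha=\varepsilon/2$, the event $\cH$ holds. Thus $\Pr(\cH)\ge1/2$ from every primed state.

\medskip\noindent\textbf{Step 3: reaching a primed state.}
Start from an arbitrary state. Almost surely there is a time at which some family $j$ is not dormant. Otherwise (E1) and (E4) would give $g_1n\le D_1(0)_++O(\nu n+\Xi)$ for all $n$, which is impossible.

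From the first such time, Lemma~\ref{lem:switch} shows that with probability at least $\rho^{1.6\beta}$ family $j$ is on $K$ steps later. At that point $D_j\le C_0+K$. Suppose that the following minibatches contain only type $A_j$. Then family $j$ stays on, by (F3). While $D_j\ge C_0-1$, we have $s_i=\frac12+o(1)$ and $h=1+o(1)$. Since $\bar r_{A_j}\ge2/\alpha$, the depth $D_j$ then decreases by at least $1$ per step. It never increases by more than $1$, so after $K+2$ steps it stays below $C_0$.

Meanwhile family $j-1$ is inactive. Its depth starts at $-C_0$ or more and gains $\log(1+t)/t\ge1/2$ per step. So the state is primed after a number of these minibatches that does not depend on the starting state.

By the strong Markov property, there is $\pi>0$ such that $\Pr(\cH)\ge\pi$ from every state. As $\cH$ is invariant under time shifts, $\Pr(\cH\mid\cF_n)\ge\pi$ for all $n$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of $\cH$. Hence $\Pr(\cH)=1$.
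\end{proof}

\section{Proof of Corollary~\ref{cor:gd}}\label{app:gd}

\begin{proof}
Split the neurons into three nonempty families. Require that $\|\theta_0\|^2<2$, and that each neuron of family $j$ has $m>0$, $\|\lambda-e_{A_j}\|_\infty<2\zeta$ and $|h-1|<\delta$. These conditions define a nonempty open set on which~\eqref{eq:init2} holds. The claim about SGD therefore follows from the proof of Theorem~\ref{thm:main}.

For full-batch descent, replace every minibatch average by an expectation under $P$. The proofs of Lemma~\ref{lem:inv}, of~\eqref{eq:drift} and of~\eqref{eq:loss} are unchanged. Initially family~1 is on. Using only $s_i\le1$ on the negative samples, the proof of~\eqref{eq:Z} shows that if $-0.98\le Z_1^{\on}\le-0.01$, then $Z_1^{\on}$ changes by at most $t\delta^{-6}(14\rho-c\alpha/2)<0$. If $Z_1^{\on}<-0.98$, it is below $-0.97$ after the step. So family~1 stays on forever. Since $D_1$ is bounded below, the lower bound in~\eqref{eq:drift} shows that the time average of $2\bar s_1$ has limit superior at most $\alpha+o(1)$. By~\eqref{eq:loss}, $\limsup_n\bar L_n\le6\alpha\le\varepsilon$.
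\end{proof}

\end{document}
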